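# Dimension Two Is Critical for LMI Signal Detection on Lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian and Saligrama proposed to detect an anomalous connected subgraph by maximizing a linear score subject to a linear matrix inequality (LMI) that relaxes connectivity. We determine the signal strength that this test needs, up to logarithmic factors, on lattices of every dimension $d\ge2$. For clusters of size $K$ and internal conductance $\Phi$, the best-tuned test with trace budget $\kappa$ has threshold
$$\min\Big\{1,\ \big(K\Phi^d\sqrt{\min(\kappa,\Phi^{-2})}\big)^{-1}\Big\}.$$
Without a budget, the test is nearly minimax in the plane and polynomially suboptimal in every higher dimension. With the true cluster size as the budget, it is polynomially suboptimal in the plane too. The cause is a deterministic property of the relaxation: in a large ball around its anchor, it selects all the largest observations, however they are scattered. This property also refutes the published bound on the null value of the statistic, so the planar guarantee needs the new proof given here.

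## 1 Introduction

An outbreak on a map, or a lesion in a three-dimensional scan, raises the mean of noisy observations on a connected region of unknown shape. Maximizing the likelihood over all such regions is intractable. Qian and Saligrama [1] replace this search by a semidefinite program, in which an LMI between two Laplacians forces the support of the solution to be connected. Their test thresholds the optimal value.

We ask what this program selects when it is run on noise, and how much signal is needed to move its value. The usual analysis of a relaxation bounds its null value from above and compares that bound with the score of the true cluster. Here the null value is far larger than its fluctuations, so that comparison does not locate the threshold. We work with the optimizer instead.

The optimizer turns out to threshold the data node by node. Its reach, of order $R$, and its total weight, of order at most $R^2$, are set by the same parameter. Only in the plane can a weight of $R^2$ fill a ball of radius $R$. In higher dimensions, or under a size constraint, the test relies on a sparse set of extreme observations and loses power. We turn this into matching upper and lower bounds for all cluster sizes, conductances and budgets.

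**Related Work:** The LMI relaxation comes from [1, 2]. The closest result is [1, Theorem 7], which states near-optimality on the 2-D lattice. Its proof uses a null bound that is false, as we explain in Section 4. We recover its known-anchor conclusion with a different tuning and a larger power of the logarithm. Aksoylar, Orecchia and Saligrama [3] gave a fast solver for a related relaxation, and [7] analyzes a relaxation for clusters with small boundary. We know of no earlier lower bound specific to the LMI test.

Minimax rates for paths, bands and other classes are studied in [4, 5, 6]. In [4] the exact likelihood ratio scan is shown to be suboptimal for directed paths, by a logarithmic factor. Wei, Wainwright and Guntuboyina [8] give two-sided bounds for one specific test, the likelihood ratio test between convex cones. We take the same viewpoint, but our statistic is not of that form.

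Our proofs use the one-dimensional dual embedding of [1, Lemma 9]. Its gradient constraint resembles that of mass optimization [9]. Our random cluster adapts the unpredictable paths of [10, 11], which were applied to detection in [4].

## 2 Problem Formulation

Fix $d\ge2$. Let $G=(V,E)$ be the nearest-neighbor graph on $V=\{-N,\dots,N\}^d$, and put $n=|V|$ and $\Lambda=\log n$. The anchor is the origin. We write $|v|$ for the sup norm and $B_j=\{v\in V:|v|\le j\}$. Constants $c,C$ depend only on $d$, and $n$ is large throughout. The notation $a\lesssim b$ means $a\le\Lambda^Cb$.

The internal conductance of $S\subseteq V$ is
$$\phi(S)=\min_{\emptyset\ne U\subsetneq S}\frac{\#\{\text{edges between }U\text{ and }S\setminus U\}}{\min\{|U|,|S\setminus U|\}}.$$
As in [1], the class of alternatives is $\Sigma=\{S\ni0:|S|=K,\ \phi(S)\ge\Phi\}$. We assume that $\Sigma\neq\emptyset$, $K\ge2$ and $N\ge K^d$. We also take $\Phi\ge1/K$, since smaller values give the same class. Put
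$$D=1/\Phi,\qquad p=K\Phi^d .$$
A graph ball in $S\in\Sigma$ that holds at most half of $S$ grows by a factor $1+\Phi/2d$ in one step. Hence every $S\in\Sigma$ lies in $B_{\bar D}$, where $\bar D=\min\{K,\lceil CD\Lambda\rceil\}$. In particular $p\lesssim1$.

Let $x$ have independent standard normal entries. We observe $y=x$ under $H_0$, and $y=x+\mu\mathbf 1_S$ for some $S\in\Sigma$ under $H_1$. The risk of a test $\pi$ is $\mathbb P_0(\pi=1)+\max_{S\in\Sigma}\mathbb P_S(\pi=0)$.

**Definition 1 (Threshold).** A family of tests has threshold $\mu_*$ if, for some $C$, its infimal risk tends to $0$ when $\mu\ge\Lambda^C\mu_*$ and tends to $1$ when $0\le\mu\le\Lambda^{-C}\mu_*$.

All parameters may depend on $n$. We do not optimize powers of $\Lambda$, so the results are most informative when $K$ is a power of $n$.

**LMI-Test:** Let $A$ be the adjacency matrix, $\circ$ the entrywise product, and $L(M)=\operatorname{diag}(M\mathbf 1)-M$. For $\gamma\in(0,1)$ and $\kappa\in[1,n]$, let $\ell(y)$ be the maximum of $\sum_vy_vM_{vv}$ over symmetric $M\in[0,1]^{V\times V}$ satisfying
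$$M_{uv}\le M_{uu},\quad M_{00}=1,\quad M_{vv}\le M_{0v},\quad L(A\circ M)\succeq\gamma L(M),\quad \operatorname{tr}M\le\kappa .$$
The test rejects when $\ell(y)>\eta$. The theory in [1] has no trace budget, which corresponds to $\kappa=n$. The experiments there use $\kappa=K$.

## 3 Convex Programming

We first eliminate the off-diagonal entries. For $m\in[0,1]^V$ put $m(U)=\sum_{v\in U}m_v$ and $c_{uv}=\min(m_u,m_v)$. Define
$$\mathcal E_m(f,f')=\sum_{uv\in E}c_{uv}(f_u-f_v)(f'_u-f'_v),\qquad \mathcal E_m(f)=\mathcal E_m(f,f).$$
Let $\chi_v=0$ at the origin and its neighbors, and $\chi_v=1$ elsewhere. We use the following scales:
$$R^2=\frac{1-\gamma}{\gamma},\quad k=\min\Big\{\kappa,\frac1\gamma\Big\},\quad \rho=\min\{R,N\},\quad r=\lfloor\rho\Lambda^{-15}\rfloor,\quad \bar r=\rho\Lambda^2,\quad \epsilon=\Lambda^{-2}.$$
We call $k\ge\Lambda^{30d}$ the *main regime*. In it, $k\le2R^2$ and $\rho\ge\Lambda^{30}/2$.

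**Lemma 1.** A vector $m\in[0,1]^V$ is the diagonal of a feasible matrix if and only if $m_0=1$, $m(V)\le\kappa$, and
$$R^2\mathcal E_m(f)\ge\sum_v\chi_vm_vf_v^2\qquad\text{whenever }f_0=0.\tag{1}$$
Every such $m$ has $m(V)\le(2d+1)k$. In the main regime it also has $m(V\setminus B_{\bar r})\le1$.

By an *optimizer* we mean an optimal diagonal $m$. Condition (1) makes the support connected, but connection is cheap. A path of $R/4$ nodes, each of weight $1/R$, can support a node of weight one at its end. The next theorem shows how fully the optimizer exploits this. Write $y^t$ for $y$ with its entries in $B_r$ replaced by $\min(y_v,t)$.

**Theorem 2.** In the main regime, let $\|y\|_\infty\le\Lambda$ and $t\ge2$. Suppose that fewer than $k\Lambda^{-6}$ nodes of $B_{\bar r}$ have $y_v>t-5\epsilon$. Then every optimizer has $m_v=1$ at every $v\in B_r$ with $y_v\ge t$, and
$$\ell(y)=\ell(y^t)+\sum_{v\in B_r}(y_v-t)_+ .\tag{2}$$

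The data here are arbitrary. Nothing is assumed about where in $B_r$ the large values lie, or about the values between them.

*Proof Sketch.* Duality gives each node a price, and every node whose observation exceeds its price is selected. The dual variable solves a Poisson equation with a small error, so prices are nearly constant away from the anchor. An energy estimate shows that this common price is at most about the average observation that the optimizer collects. Complete proofs are in the Appendix.

## 4 Analysis

Our main result allows the test the best choice of both tuning parameters.

**Theorem 3.** For every $\kappa\in[1,n]$, the family of LMI tests indexed by $\gamma\in(0,1)$ and $\eta\in\mathbb R$ has threshold
$$\mu_{\rm LMI}=\min\Big\{1,\ \frac{1}{K\Phi^d\sqrt{\min(\kappa,\Phi^{-2})}}\Big\}.$$

For comparison we record the threshold of unrestricted tests. For $d=2$ it is the rate stated in [1], whose lower bound is taken from [5].

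**Proposition 4.** The family of all tests has threshold $\mu_{\rm opt}=\min\{1,\ 1/(K\Phi^{d/2})\}$.

Without a budget, Theorem 3 gives $\min\{1,1/(K\Phi^{d-1})\}$. The exponents $d-1$ and $d/2$ agree only when $d=2$.

| Class | Best test | LMI, no budget | LMI, $\kappa=K$ |
|---|---|---|---|
| $d=2$, $\Phi\asymp K^{-1/2}$ | $K^{-1/2}$ | $K^{-1/2}$ | $K^{-1/2}$ |
| $d=2$, $\Phi=K^{-3/4}$ | $K^{-1/4}$ | $K^{-1/4}$ | $1$ |
| $d\ge3$, $\Phi\asymp K^{-1/d}$ | $K^{-1/2}$ | $K^{-1/d}$ | $K^{-1/d}$ |
| $d=3$, $\Phi=K^{-1/2}$ | $K^{-1/4}$ | $1$ | $1$ |

An entry $1$ means that, up to logarithms, the test does no better than reading the anchor alone. The second row shows that a valid extra constraint can cost a polynomial factor. In the third row, the proof shows that the loss persists even against one known cube centered at the anchor.

The proof of Theorem 3 compares two quantities.

1. *Fluctuation:* By (2), the null statistic contains a sum of about $k$ conditionally independent terms. It therefore fluctuates on the scale $\sqrt k$.
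2. *Response:* The signal raises the statistic by about $\mu\,m(S)$. When $R$ is slightly larger than $D$, Theorem 2 gives $m(S)\gtrsim pk$. Conversely, for every $R$, a suitably hidden cluster has $\mathbb E\,m(S)\lesssim\sqrt k\,(1+p\min\{D,\sqrt k\})$.

**The null value:** For $d=2$ and no budget, [1, Lemma 12] implies $\ell(x)\lesssim\gamma^{-1/2}$ with high probability. Its proof sets the observations outside a fixed set to zero. Lemma 8 below gives $\ell(x)\gtrsim\gamma^{-1}$, for example when $\gamma=n^{-1/2}$, so that bound is false. The planar test succeeds because it is the *fluctuations* that have order $\gamma^{-1/2}$.

**Centering:** The likelihood form of the objective in [1] subtracts a constant from each observation. Subtracting any $\beta\in[0,1]$ leaves Theorem 3 and its proof intact, with $\bar F$ below taken to be the tail of $\mathcal N(-\beta,1)$.

## Appendix: Proofs of Theorems

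**Proof of Lemma 1:** The linear constraints force $M_{0v}=m_v$ and $M_{uv}\le c_{uv}$. Laplacians annihilate constants, so the LMI says that for all $f$ with $f_0=0$,
$$(1-\gamma)\sum_{uv\in E}M_{uv}(f_u-f_v)^2\ge\gamma\sum_{uv\notin E}M_{uv}(f_u-f_v)^2.$$
The best choice is $M_{uv}=c_{uv}$ on edges and $M_{uv}=0$ on non-edges avoiding the anchor. This gives (1).

Taking $f=\mathbf 1_{V\setminus\{0\}}$ gives $m(V)\le1+2d+2dR^2\le(2d+1)/\gamma$. Taking $f_v=\min\{1,(|v|-j)_+/a\}$ with $a=\lceil2\sqrt dR\rceil$ gives $m(V\setminus B_{j+a})\le\frac12m(V\setminus B_j)$. Iterating proves the last claim when $\rho=R$. When $\rho=N$ we have $B_{\bar r}=V$. ∎

In Lemmas 5–7 we work in the main regime, assume $\|y\|_\infty\le\Lambda$, and fix any optimizer $m$. We write $\ell=\ell(y)$.

**Lemma 5.** There are $\theta\ge0$ and $h\ge0$ with $h_0=0$ such that, with prices $\tau_v=\theta+\chi_vh_v^2$,
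$$\mathcal L(m'):=\theta\kappa+\sum_v(y_v-\tau_v)m'_v+R^2\mathcal E_{m'}(h)\ \le\ \mathcal L(m)=\ell\tag{3}$$
for all $m'\in[0,1]^V$ with $m'_0=1$. Moreover $\theta(\kappa-m(V))=0$, and
$$R^2\mathcal E_m(h,f)=\sum_v\chi_vm_vh_vf_v\qquad\text{whenever }f_0=0.\tag{4}$$
With $Q=\sum_{u\sim0}m_uh_u$, the following hold.

1. If $y_v>\tau_v$, then $m_v=1$.
2. $R^2Q=\sum_v\chi_vm_vh_v$ and $Q\le C\sqrt{\Lambda k}/R$.
3. If $uv\in E$ and $c_{uv}<1$, then $|h_u-h_v|\le C(\min(h_u,h_v)+\sqrt\Lambda)/R$.
4. If $f$ is $h$ clipped to an interval $[b,b']$ with $b\ge0$, then $\mathcal E_m(f)\le Q(b'-b)$.
5. If $j\ge1$ is an integer, $|v|>j$ and $m_v>0$, then $h_v\ge\min_{|u|=j}h_u$.

*Proof.* Treat the edge weights as variables in $[0,c_{uv}]$, so that (1) is a linear conic constraint. To check Slater's condition, take $m'_v=\delta^{\|v\|_1}$ with $\delta$ small. Let $\|f\|$ be the $m'$-weighted $\ell_2$ norm. Comparing each node with a neighbor closer to the origin gives $\|f\|\le\mathcal E_{m'}(f)^{1/2}+\sqrt{2d\delta}\,\|f\|$ when $f_0=0$. So (1) and the budget both hold strictly.

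Hence optimal multipliers $\theta\ge0$ and $Z\succeq0$ exist. Following [1, Lemma 9], write $Z$ as the Gram matrix of vectors $z_v$, with $z_0=0$, and set $h_v=\|z_v\|$. Since $|h_u-h_v|\le\|z_u-z_v\|$, replacing $Z$ by $hh^\top$ can only lower the Lagrangian. Thus $\mathcal L\le\ell$ everywhere.

On the other hand, $\mathcal L(m)$ equals $\ell$ plus two nonnegative slack terms, so both vanish. In particular $h$ is in the kernel of the nonnegative form in (1), which is (4).

(1) Raising $m_v$ does not decrease $\mathcal E_m(h)$, so this follows from (3).

(2) The identity is (4) with $f=\mathbf 1_{V\setminus\{0\}}$. For $u\sim0$, (3) with $m'=\mathbf 1_{\{0,u\}}$ gives $R^2h_u^2\le\ell+2\Lambda\le C\Lambda k$.

(3) Taking $m'=\mathbf 1_{\{0\}}$ gives $\theta(\kappa-1)\le\Lambda(\kappa+1)$, so $\theta\le3\Lambda$. Now raise each of $m_u,m_v$ to at least $c_{uv}+\delta$, for small $\delta$. By optimality,
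$$R^2(h_u-h_v)^2\le(\tau_u-y_u)_++(\tau_v-y_v)_+\le h_u^2+h_v^2+8\Lambda.$$
Since $R$ is large, the claim follows.

(4) We have $\mathcal E_m(f)\le\mathcal E_m(h,f-b)$ and $0\le f-b\le b'-b$. Apply equation (4) and part 2.

(5) Let $b$ be the minimum and $f_v=(b-h_v)_+\mathbf 1\{|v|\ge j\}$, which vanishes on $B_j$. Then $\mathcal E_m(f)\le-\mathcal E_m(h,f)\le0$. Inequality (1) now gives $m_vf_v^2=0$ for $|v|>j$. ∎

We need some facts about the heat kernel. Let $\Delta=\nabla^*\nabla$ be the nonnegative Laplacian of $\mathbb Z^d$. Put
$$P_t=e^{-t\Delta}\delta_0,\qquad T=\rho^2\Lambda^{-4},\qquad g=\int_0^TP_t\,dt.$$
The kernel factors as $P_t(v)=\prod_iq_t(v_i)$. Here $q_t$ is the law of a difference of two independent Poisson variables, so it is symmetric and log-concave, and $q_t(0)\le C(1+t)^{-1/2}$.

Unimodality gives $\|\nabla P_t\|_1\le C(1+t)^{-1/2}$. The semigroup property then gives $\|\nabla\nabla P_t\|_1\le C/(1+t)$. Also $0\le g\le C\Lambda$, and for $d\ge3$ the Green function bound [13] gives $g(v)\le C|v|^{2-d}$. Finally, log-concavity gives $P_t(v)\ge q_t(0)^{d-1}q_t(\|v\|_1)$, so
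$$g(v)\ge g(u)\qquad\text{if }\|v\|_1\le|u|.\tag{5}$$

**Lemma 6.** Let $H=\Lambda^2(\rho+\sqrt k)/R$, so that $H\le3\Lambda^2$. Then $h\le H$ on $B_{\rho/\Lambda}$. On $B_{\rho/2\Lambda}$, the function $h+Qg$ is Lipschitz with constant $CH\Lambda^2/\rho$.

*Proof.* Fix $v\in B_{\rho/\Lambda}$. We use the method of random paths [12]. Pick a uniform point of $[-|v|,|v|]^d$, and join it to $0$ and to $v$ by lattice approximations of straight segments. An edge at distance $j$ from $\{0,v\}$ is used with probability at most $C(1+j)^{1-d}$. These probabilities have sum at most $C|v|$ and sum of squares at most $C\Lambda$.

Sum the increments of $\min(h,h_v)$ along the path and take expectations. On edges with $c_e<1$ use Lemma 5(3). On the other edges use Cauchy–Schwarz and Lemma 5(4). This gives
$$h_v\le C|v|(h_v+\sqrt\Lambda)/R+C\sqrt{\Lambda Qh_v}.$$
Since $|v|/R\le1/\Lambda$, we obtain $h_v\le C\sqrt\Lambda|v|/R+C\Lambda Q\le H$.

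Equation (4) can be written as
$$\Delta h=\sigma-Q\delta_0+\nabla^*\zeta,\qquad \sigma=R^{-2}\chi mh,\qquad \zeta=(1-c)\nabla h.$$
On $B_{\rho/\Lambda}$ we have $|\sigma|\le H/\rho^2$, and $|\zeta|\le CH/\rho$ by Lemma 5(3). Set $h,\sigma,\zeta$ to zero outside this ball. The equation then holds on $\mathbb Z^d$ with an extra term $\sigma'$, which is bounded by $CH$ and supported next to the boundary of the ball. Since $\Delta g=\delta_0-P_T$,
$$h+Qg=P_T*h+g*\sigma+g*\nabla^*\zeta+g*\sigma'.$$
The gradients of the first three terms are at most $CH/\sqrt T$, $CH\sqrt T/\rho^2$ and $CH\Lambda/\rho$. On $B_{\rho/2\Lambda}$ the last term is at most $CHTe^{-c\Lambda^2}$ in absolute value, by Bernstein's inequality for the walk. ∎

**Lemma 7.** There is $t^*\ge0$ with the following properties.

(a) Every $v\in B_r$ with $y_v>t^*+\epsilon$ has $m_v=1$.

(b) If $t^*>1$, then at least $k\Lambda^{-6}$ nodes of $B_{\bar r}$ have $y_v>t^*-3\epsilon$.

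(c) If $d\ge3$, $\sqrt k\le2\rho$ and $j$ is an integer with $1\le j<r$, then
$$m(B_j)\lesssim j\sqrt k+\#\{v\in B_j:y_v>t^*-2\epsilon\}.$$

*Proof.* Let $r_0=\min\{dr,\lfloor(k\Lambda^{-12})^{1/d}\rfloor\}$. Then $r_0\ge\Lambda^{10}$ and $|B_{r_0}|\le Ck\Lambda^{-12}$. Let $u$ minimize $h$ on $\{|u|=r_0\}$, and set $b=h_u$ and $t^*=\theta+b^2$. By Lemma 6,
$$h_v=b+Q\,(g(u)-g(v))+O(\Lambda^{-11})\qquad(v\in B_r).\tag{6}$$

(a) We bound the middle term of (6) from above in three cases.

- If $r_0=dr$, it is nonpositive by (5).
- If $d\ge3$, it is at most $C\sqrt\Lambda/r_0$.
- If $d=2$ and $r_0<2r$, then $\sqrt k\le2\Lambda^6r$. By Lemma 5(2) the term is at most $C\Lambda Q\le C\Lambda^{-7}$.

Thus $h_v\le b+\Lambda^{-5}$ on $B_r$. Since $b\le3\Lambda^2$, we get $\tau_v\le t^*+\epsilon$. Apply Lemma 5(1).

(b) Let $f=\min(h,b)$. By Lemma 5(5), $f=b$ on the part of the support of $m$ where $|v|\ge r_0$. So only edges inside $B_{r_0}$ contribute to $\mathcal E_m(h,f)$, and
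$$R^2\sum_{e\subseteq B_{r_0}}(\nabla_eh)^2\ge R^2\mathcal E_m(h,f)=\sum_v\chi_vm_vh_vf_v\ge bR^2Q-H^2|B_{r_0}|.$$
Use (3) with $m'=\mathbf 1_{B_{r_0}}$, and then the bound $R^2Q\ge b\,(m(V)-|B_{r_0}|)$ from Lemma 5(2) and (5). We obtain
$$\ell\ \ge\ \theta\kappa+bR^2Q-Ck\Lambda^{-8}\ \ge\ t^*m(V)-C'k\Lambda^{-8}.\tag{7}$$

Suppose $t^*>1$. We claim that $m(V)\ge k\Lambda^{-3}$. If $\theta>0$, then $m(V)=\kappa\ge k$. If $\theta=0$, then $b>1$, and (6) at $v=0$ gives $Q\ge c/\Lambda$. The claim then follows from the first inequality in (7) and $\ell\le\Lambda m(V)$.

The second inequality in (7) now gives
$$\sum_v(y_v-t^*+3\epsilon)m_v\ge2k\Lambda^{-5}.$$
Each node contributes at most $\Lambda$. By Lemma 1, all nodes outside $B_{\bar r}$ together contribute at most $\Lambda$. So at least $k\Lambda^{-6}$ nodes of $B_{\bar r}$ contribute a positive amount.

(c) Put $j_0=(j\sqrt k)^{1/d}\ge\Lambda^{15}$. Since $|B_{j_0}|\le Cj\sqrt k$, we may assume $j_0<j$ and bound the weight of $U=B_j\setminus B_{j_0}$. On $U$, equation (6) gives $h_v\ge b-\Lambda^{-5}$, so $\tau_v\ge t^*-\epsilon$.

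Here $H\le3\Lambda^2\rho/R$. By Lemma 6, the oscillation of $h$ on $U$ and its neighbors is at most
$$\omega=C\Lambda^4j/R+CQj_0^{2-d}.$$
By Lemma 5(4), the edges touching $U$ contribute at most $Q\omega$ to $\mathcal E_m(h)$. Comparing $m$ with $m\mathbf 1_{V\setminus U}$ in (3) gives
$$\sum_{v\in U}(\tau_v-y_v)m_v\le R^2Q\omega\lesssim j\sqrt k+kj_0^{2-d}\le2j\sqrt k.$$
The last step uses $kj_0^{2-d}=\sqrt k\,j_0^2/j$. A node with $y_v\le t^*-2\epsilon$ contributes at least $\epsilon m_v$ to the left side. Any other node contributes at least $-\Lambda$ and has weight at most one. This proves (c). ∎

**Proof of Theorem 2:** If $t^*>1$, then Lemma 7(b) and the hypothesis force $t^*-3\epsilon<t-5\epsilon$. So $t^*+\epsilon<t$ in all cases, and Lemma 7(a) gives the first claim.

The vector $y^t$ satisfies the same hypotheses. Its optimizers therefore give weight one to every clipped node, and evaluating one of them at $y$ gives "$\ge$" in (2). The reverse inequality holds because all weights are at most one. ∎

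We turn to random data. Let $\bar F$ be the normal tail and $\nu_j(z)=\#\{v\in B_j:x_v>z\}$. Let $\Omega$ be the event that $\|x\|_\infty\le\Lambda/2$ and, for all $j$ and $z$,
$$\tfrac12|B_j|\bar F(z)-\Lambda^2\le\nu_j(z)\le2|B_j|\bar F(z)+\Lambda^2.$$
Bernstein's inequality, with a union bound over integers $j$ and levels with $n\bar F(z)\in\mathbb Z$, gives $\mathbb P(\Omega^c)\le e^{-c\Lambda^2}$. The normal hazard rate at $z$ is at most $z_++1$, so
$$\bar F(z-5\epsilon)\le2\bar F(z)\qquad(z\le2\Lambda).\tag{8}$$

**Lemma 8.**

(a) In the main regime, define $t$ by $\bar F(t)=k\Lambda^{-7}/|B_{\bar r}|$. On $\Omega$, Theorem 2 applies to $x$ and $t$, and $\ell(x)\gtrsim k$.

(b) For all $\gamma$ and $\kappa$, $\operatorname{Var}\ell(x)\le Ck$. Any interval of length $\delta$ contains $\ell(x)$ with probability at most $\Lambda^C\delta/\sqrt k+o(1)$, uniformly in the parameters.

(c) For all $\gamma$ and $\kappa$, the following holds on $\Omega$. If $\|y-x\|_\infty\le\epsilon$, then every optimizer for $y$ satisfies $m(B_j)\lesssim\sqrt k\min\{j,\sqrt k\}$ for all integers $1\le j\le K$.

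*Proof.* (a) Since $k\le|B_{\bar r}|\le n$, we have $2\le t\le\sqrt{2\Lambda}$. By (8),
$$\nu_{\bar r}(t-5\epsilon)\le4k\Lambda^{-7}+\Lambda^2<k\Lambda^{-6},$$
so Theorem 2 applies. Also $\nu_r(t+\epsilon)\ge ck\Lambda^{-7-17d}$. Since $\ell(x^t)\ge-\Lambda$, equation (2) gives $\ell(x)\gtrsim k$.

(b) By Lemma 1, $\ell$ is $\sqrt{Ck}$-Lipschitz. The Gaussian Poincaré inequality bounds the variance.

The statistic is $x_0$ plus a function of the other coordinates, so its density is at most one. This proves the second claim outside the main regime.

In the main regime, $\ell(x)$ equals the right side of (2) on $\Omega$. Condition that right side on $x^t$. It becomes a constant plus $\nu_r(t)$ independent overshoots, and $\nu_r(t)\gtrsim k$ with probability $1-o(1)$. Each overshoot has a log-concave density bounded by $t+1$, hence variance at least $c/\Lambda$. Their sum is log-concave, so its density is at most $C$ divided by its standard deviation.

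(c) Lemma 1 gives $m(B_j)\le Ck$, so it remains to show $m(B_j)\lesssim j\sqrt k$. This is immediate outside the main regime. It also holds when $k\ge j^{2d-2}$, because $|B_j|\le Cj^d$.

Otherwise $k<j^{2d-2}\le N^2$, so $\sqrt k\le2\rho$. If $d=2$ or $j\ge r$, then $\sqrt k\lesssim j$ and the bound $Ck$ suffices.

In the remaining case we use Lemma 7. Part (a) gives $\nu_r(t^*+2\epsilon)\le Ck$, so $\bar F(t^*+2\epsilon)\le Ck/r^d$. Part (b) gives $t^*\le\Lambda+1$. By (8), the count in part (c) is at most
$$\nu_j(t^*-3\epsilon)\le Ck(j/r)^d+\Lambda^2\lesssim j\sqrt k.\qquad∎$$

Lemma 8(c) bounds the weight of a ball. For thin clusters we must also prevent the optimizer from moving that weight onto the cluster. We do so with a random cluster that no estimator can locate. Put
$$\psi_v=\big(p+(1+|v|)^{1-d}\big)\mathbf 1\{v\in B_{\bar D}\}.$$

**Lemma 9.** There is a random set $S\subseteq B_{\bar D}$, independent of $x$ and always containing a member of $\Sigma$, such that the following hold for $0\le\mu\le\Lambda^{-4}$.

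(a) Every $[0,1]^V$-valued measurable function $m$ of $y=x+\mu\mathbf 1_S$ satisfies $\mathbb E\,m(S)\lesssim1+\mathbb E\langle\psi,m\rangle$.

(b) If $\tilde S$ is an independent copy, then $\log\mathbb E\exp(\mu^2|S\cap\tilde S|)\le\Lambda^C\mu^2\|\psi\|_2^2+o(1)$.

*Proof.* We choose a large constant $C_1$ and then a small constant $c_0$. If $p>c_0$, any fixed $S\in\Sigma$ works. Assume $p\le c_0$. Since $D\le K$, this forces $K\ge5^d$.

Let $s=2^J$ be the largest power of two with $s^{d-1}\le c_0/p$, and let $q=\lfloor D/(C_1s)\rfloor$. Then $s^{1-d}\le Cp$. Also $s\le c_0^{1/(d-1)}D$, so $q\ge D/(2C_1s)$.

*Step 1: a randomly deformed mesh.* Let $\Gamma_j$ be the set of points of $\{0,\dots,js\}^d$ with at most one coordinate not divisible by $s$. The mesh $\Gamma_q$ is a union of *segments*, each consisting of the $s+1$ points between two adjacent points of $s\mathbb Z^d$.

Let $\varphi(\xi)=\prod_i(1-|\xi_i|)_+$ be the tent function, and let $U_{i,z}$ be independent and uniform on $[-1,1]^d$. Define
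$$\Psi(\xi)=\xi+\epsilon\sum_{i=0}^J\ \sum_{z\in\mathbb Z^d\setminus\{0\}}2^iU_{i,z}\,\varphi(2^{-i}\xi-z).$$
Then $\Psi(0)=0$. The displacement $\Psi(\xi)-\xi$ is $O(1/\Lambda)$-Lipschitz and bounded by $2\epsilon s$. Set
$$\square(\xi)=\{v\in\mathbb Z^d:|v-\Psi(\xi)|\le2\},\qquad S_j=\bigcup_{\xi\in\Gamma_j}\square(\xi),\qquad S=S_q .$$
Boxes of adjacent mesh points intersect, and each node lies in at most $C$ boxes. Hence $|S|\ge cq^ds\ge K$ when $c_0$ is small. We have $S\subseteq B_D$ when $C_1\ge4$. Finally,
$$\text{a cube of radius }a\in[1,s]\text{ contains at most }Ca\text{ nodes of }S.\tag{9}$$

*Step 2: conductance.* Take the largest $j<q$ with $|S_j|\le K$. Enlarge $S_j$ to a set $S'$ of size $K$ by breadth-first search in $S_{j+1}$. For $z\in\{0,\dots,j\}^d$, fix a node nearest to $\Psi(sz)$ and call it a junction.

Inside $S'$, junctions with adjacent indices are joined by paths of length at most $Cs$. Every node can be assigned to a junction by such a path. By (9), each junction receives at most $Cs$ nodes.

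Consider a cut of $S'$ with $\beta$ edges, and color each index by the side of its junction. Each cut edge is within distance $Cs$ of at most $C$ junctions, so at most $C\beta$ adjacent pairs of indices differ in color. In the grid $\{0,\dots,j\}^d$, a set of at most half the points has size at most $C(j+1)$ times its edge boundary [14]. So the minority color has at most $C\beta q$ indices.

A node on that side of the cut is either assigned to one of these junctions or lies within distance $Cs$ of a cut edge. That side therefore has at most $C\beta qs$ nodes. For $C_1$ large we get $\phi(S')\ge1/(C_1qs)\ge\Phi$, so $S'\in\Sigma$.

*Step 3: local randomness.* Fix a segment $I$, and let $O$ be the open cube of radius $2s$ around one of its endpoints. Let $\mathcal F_I$ be generated by those $U_{i,z}$ whose tents are nonzero somewhere outside $O$. Put
$$W_I=\bigcup_{\xi\in I}\square(\xi),\qquad W=\bigcup_{\xi\in\Gamma_q\cap O}\square(\xi).$$
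Then $S=S^\circ\cup W$, where $S^\circ$ is $\mathcal F_I$-measurable.

Let $\xi\in O$, let $Y$ be a finite set, and suppose that
$$\delta:=\min\{s,\operatorname{dist}(\xi,O^c\cup\{0\}\cup Y)\}\ge2.$$
Choose $2^i\in(\delta/4,\delta/2]$ and an integer point $z$ nearest to $2^{-i}\xi$. The corresponding tent is at least $2^{-d}$ at $\xi$ and vanishes on $O^c\cup\{0\}\cup Y$. In particular $z\ne0$. Conditioning on all variables other than $U_{i,z}$ proves the following.

($\ast$) Given $\mathcal F_I$ and $\Psi|_Y$, the law of $\Psi(\xi)$ is a mixture of uniform laws on cubes with radii in $[c\epsilon\delta,s]$.

We draw two consequences. First take $\xi\in I$ and $Y=\emptyset$, so that $\delta=\min\{s,|\xi|\}$. Then
$$\mathbb P(v\in\square(\xi)\mid\mathcal F_I)\le C\epsilon^{-d}(1+\delta)^{-d},$$
a bound that is trivial when $\delta<2$. The probability vanishes unless $|v-\xi|\le2+\delta/2$. In that case $1+\delta\asymp\delta_v:=1+\min\{s,|v|\}$, and there are at most $C\delta_v$ such mesh points. Writing $\pi_I(v)=\operatorname{ess\,sup}\mathbb P(v\in W_I\mid\mathcal F_I)$, we conclude that
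$$\sum_I\pi_I(v)\lesssim\psi_v .\tag{10}$$

Second, fix any realization $\tilde S$ of the random set, and a segment $\xi_0,\dots,\xi_s$ that meets $O$. Let $X_i$ indicate that $\xi_i\in O$ and $\square(\xi_i)$ meets $\tilde S$. Note that $\operatorname{dist}(\xi_i,O^c\cup\{0\})\ge\min\{i,s-i\}$. By ($\ast$), (9) and $d\ge2$, for $-1\le i<i'\le s$,
$$\mathbb P\big(X_{i'}=1\mid\mathcal F_I,\Psi(\xi_0),\dots,\Psi(\xi_i)\big)\le\frac{C}{\epsilon\,(1+\min\{i'-i-1,\,s-i'\})}.$$
So the conditional expected number of future hits is always at most $C\Lambda^3$. Iterating this bound, as in Khas'minskii's lemma, gives $\mathbb E\big[\binom{\sum X_i}{l}\mid\mathcal F_I\big]\le(C\Lambda^3)^l$ for every $l$. Sum the binomial series, and apply Hölder's inequality over the $O(1)$ segments meeting $O$. This gives
$$\mathbb E\big[\exp(\Lambda^{-4}|W\cap\tilde S|)\mid\mathcal F_I\big]\le2.\tag{11}$$

*Step 4: proof of (a).* Condition on $\mathcal F_I$, and fix $v$ with $\mathbb P(v\in W_I\mid\mathcal F_I)\ge n^{-2}$. Let $\mathbb P^\circ$ be the law of $x+\mu\mathbf 1_{S^\circ}$. Let $Z$ be the density of $y$ with respect to $\mathbb P^\circ$, and let $Z_v$ be its density given also that $v\in W_I$.

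Each of these is a mixture of Gaussian likelihood ratios. On such a mixture, the Ornstein–Uhlenbeck operator $T_\varrho$ multiplies the signal on $W\setminus S^\circ$ by $\varrho$. Hypercontractivity [15] states that $\|T_\varrho f\|_l\le\|f\|_2$ when $\varrho^2\le1/(l-1)$. With $l=\Lambda^2$, it gives
$$\|Z_v-1\|_l^2\le\mathbb E\exp(l\mu^2|W\cap W'|)-1\le(2n^4)^{\Lambda^{-2}}-1\le\tfrac1{16}.$$
Here $W,W'$ are independent copies, each conditioned on $v\in W_I$. The middle step uses Jensen's inequality and (11), with a factor of at most $n^4$ for the conditioning. The same bound holds for $Z$.

So $Z_v\le3Z$ outside an event of $\mathbb P^\circ$-probability $2^{1-l}$, and $\|Z_v\|_2\le2$. Therefore
$$\mathbb E[m_v\mathbf 1\{v\in W_I\}\mid\mathcal F_I]=\mathbb P(v\in W_I\mid\mathcal F_I)\,\mathbb E^\circ[m_vZ_v]\le3\pi_I(v)\,\mathbb E[m_v\mid\mathcal F_I]+n^{-2}.$$
The final bound is trivial for the other nodes $v$. Sum over $v$ and the at most $dn$ segments, and apply (10).

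*Step 5: proof of (b).* Let $Y_I=|W_I\cap\tilde S|$, so that $|S\cap\tilde S|\le\sum_IY_I$. By (11), $\mathbb E\exp(\Lambda^{-4}Y_I)\le2$. Splitting at $Y_I=\Lambda^6$ shows that for $0\le a\le\Lambda^{-6}$,
$$\mathbb Ee^{aY_I}\le1+2a\,\mathbb EY_I+n^{-2}.$$
Each $Y_I$ depends only on tents, in either copy, within distance $Cs$ of $I$. So the segments split into $O(1)$ classes, within each of which the $Y_I$ are independent. By (10), $\sum_I\mathbb EY_I\lesssim\|\psi\|_2^2$. Hölder's inequality over the classes completes the proof. ∎

**Proof of Theorem 3:** Put $k_0=\min\{\kappa,D^2\}$ and $\mu_1=1/(p\sqrt{k_0})$, so that $\mu_{\rm LMI}=\min\{1,\mu_1\}$.

*Separability.* If $\mu\ge\Lambda^2$, take $\gamma=1/2$. On $\Omega$ the null value is at most $C\Lambda$, while under any alternative $\ell(y)\ge y_0\ge\Lambda^2-\Lambda$. This settles the case $\mu_1\ge\Lambda^{-C_0}$ for any fixed $C_0$.

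Now let $\mu_1<\Lambda^{-C_0}$ with $C_0$ large. Since $p\lesssim1$, we have $k_0\ge\Lambda^{30d}$. Choose $\gamma$ so that $R=D\Lambda^{17}$. Then $R\le N$, every $S\in\Sigma$ lies in $B_r$, and $k_0\le k\lesssim k_0$. With $t$ as in Lemma 8(a),
$$K\bar F(t)\gtrsim pk\ge\sqrt k/\mu_1.$$
In particular $K\bar F(t)\to\infty$. So for each $S\in\Sigma$, with probability $1-o(1)$, at least $K\bar F(t)/2$ nodes of $S$ have $x_v\ge t$. On $\Omega$, an optimizer for the noise $x$ gives all of them weight one. For $\mu\ge\Lambda^C\mu_1$ it follows that
$$\ell(x+\mu\mathbf 1_S)\ge\ell(x)+\mu K\bar F(t)/2\ge\ell(x)+2\Lambda\sqrt k.$$
By Lemma 8(b) and Chebyshev's inequality, the test with $\eta=\mathbb E\ell(x)+\Lambda\sqrt k$ has risk $o(1)$.

*Inseparability.* Fix any $\gamma$ and $\eta$, and let $\mu\le\Lambda^{-C_2}\mu_{\rm LMI}$ with $C_2$ large. Draw $S$ from Lemma 9. Let $m$ be the minimum-norm optimizer for $y=x+\mu\mathbf 1_S$, so that
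$$\ell(y)\le\ell(x)+\mu\,m(S).$$
On $\Omega$, Cauchy–Schwarz and Lemma 8(c) give
$$\langle\psi,m\rangle\le p\,m(B_{\bar D})+C\sqrt{\Lambda k}\lesssim\sqrt k\,(p\sqrt{k_0}+1)\le2\sqrt k/\mu_{\rm LMI}.$$
The event $\Omega^c$ contributes $o(1)$ to the expectation. So Lemma 9(a) gives $\mathbb E[\mu\,m(S)]\le\Lambda^{C-C_2}\sqrt k$.

By Markov's inequality, $\mu\,m(S)\le\Lambda^{-C_2/2}\sqrt k$ with probability $1-o(1)$. Lemma 8(b) then yields
$$\mathbb P(\ell(y)>\eta)\le\mathbb P_0(\ell>\eta)+o(1).$$
The function $\ell$ is increasing in each coordinate, and $S$ always contains a member of $\Sigma$. Hence the left side is at least $\min_{S'\in\Sigma}\mathbb P_{S'}(\ell>\eta)$. The risk is therefore at least $1-o(1)$, uniformly in $\gamma$ and $\eta$. ∎

**Proof of Proposition 4:** The sum $\sum_{v\in B_{\bar D}}y_v$ has standard deviation $\lesssim D^{d/2}$, and every alternative shifts it by $\mu K$. The observation $y_0$ alone suffices when $\mu\ge\Lambda$. Together these give the upper bound.

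For the lower bound, take as prior a member of $\Sigma$ contained in the set $S$ of Lemma 9. The second moment of its likelihood ratio is at most $\mathbb E\exp(\mu^2|S\cap\tilde S|)$. Since $\|\psi\|_2^2\lesssim1+K^2\Phi^d$, Lemma 9(b) shows that this tends to one when $\mu\le\Lambda^{-C}\mu_{\rm opt}$. The mixture is then at total variation distance $o(1)$ from the null, so every test has risk at least $1-o(1)$. ∎
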